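# When Is a Learned Analysis Regularizer a Synthesis Regularizer? A Classification for Spline Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which convex analysis regularizers with linear-spline activations can be reproduced by a convex synthesis model. With the $\ell_1$ penalty, every analysis model has a synthesis form. With spline activations and filters that span the signal space, this becomes exceptional, even if one allows limits of arbitrarily wide dictionaries with arbitrary convex potentials. We prove that such an approximation exists if and only if an exact finite representation does, and that the regularizer must then split into independent blocks of dimension at most three. We characterize the admissible blocks. Those of dimension three are weighted versions of the Huber total variation of a $2\times2$ image and their one-sided limits. If the slopes of the activations are positive, only one-dimensional blocks remain. Finally, we show that the obstruction disappears if the filters have a common null vector that the synthesis model may exploit, or if the synthesis potentials may be weakly convex.

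## 1 Introduction

Linear maps and scalar potentials can be assembled into a regularizer in two classic ways. An *analysis* model penalizes the responses of the signal to a set of filters. A *synthesis* model penalizes the coefficients of an expansion of the signal in a dictionary.

The relation between the two is well understood for the $\ell_1$ penalty. Elad, Milanfar, and Rubinstein proved that every $\ell_1$-analysis model of full column rank equals an $\ell_1$-synthesis model with a suitable dictionary, while the converse fails [2, Theorem 4]. Ortelli and van de Geer removed the rank condition and derived the dictionary of total variation on any graph [3]. More generally, $\ell_1$-synthesis models approximate all norms, which $\ell_1$-analysis models do not [4]. Synthesis is thus the more expressive format in the homogeneous setting.

In current practice, the potentials are learned [5–7]. Unser, Goujon, and Ducotterd [1] represent either the derivative or the proximal operator of each potential by a linear spline with constrained slopes. In one dimension, the first description can always be converted into the second. For images, they use the first in an analysis architecture and the second in a synthesis architecture. They find synthesis to be worse by 0.1 to 0.3 dB and ascribe this to harder training. This leaves a prior question: *given perfect training and unlimited width, could the synthesis architecture reproduce the analysis denoiser?*

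We answer this question for convex potentials and spanning filters (Theorem 1).

1. Width and freeform potentials do not help. A spline analysis denoiser is a limit of convex synthesis denoisers only if it is exactly a finite spline synthesis denoiser.
2. In that case, the regularizer is a direct sum of blocks of dimension at most three, which we characterize. Dimension three is attained.
3. Under a slope constraint $s_{\min}>0$, the regularizer must be separable in some basis.

By duality, the question is when a function and its conjugate are both built from convex ridge functions. Its homogeneous counterpart is the study of zonoids whose polars are zonoids [8, 9]. Our first step uses the integral representation of shallow ReLU networks [10, 11]. The closest result there is McCarty's theorem that a piecewise-linear function representable with infinite width and finite cost is representable with finite width [12]. Our functions are piecewise-quadratic and live on a polyhedron, so we use a different argument, based on positivity.

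Section 2 sets up the geometry, and Section 3 states the classification. We prove its necessity in Sections 4 and 5, and its sufficiency in Section 6. In Section 7, we apply it to Huber total variation and examine its hypotheses.

## 2 Mathematical Preliminaries

The facts that we quote from convex analysis are stated in the appendix.

### 2.1 Analysis and Synthesis Regularizers

An *analysis regularizer* on $\mathbb R^N$ is a proper function
$$R(x)=\sum_{k=1}^K\phi_k(w_k^Tx).$$
A *synthesis regularizer* $S$ is the lower-semicontinuous (l.s.c.) hull, assumed proper, of
$$x\mapsto\inf\Big\{\sum_{j=1}^J\varphi_j(z_j):\ \sum_{j=1}^Jz_jd_j=x\Big\}.$$
All potentials are proper, l.s.c., and convex. Since $S^*(y)=\sum_j\varphi_j^*(d_j^Ty)$, the synthesis regularizers are exactly the conjugates of the analysis regularizers. The associated *denoisers* are $\mathrm{prox}_R$ and $\mathrm{prox}_S$.

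As in [1], $R$ is of *spline type* if each activation $\psi_k=\phi_k'$ is a nondecreasing linear spline on $\mathbb R$ (continuous, with finitely many knots). Likewise, $S$ is of spline type if each $\mathrm{prox}_{\varphi_j}$ is a linear spline or, equivalently, if each $\varphi_j^*$ is piecewise linear-quadratic (PLQ). These classes are invariant under invertible affine changes of variable and under the addition of affine functions. We call regularizers that are so related *equivalent*.

Until Section 7, $R$ is an analysis regularizer of spline type. We merge parallel filters and discard constant activations, which only contribute an affine term. We assume that the remaining filters span $\mathbb R^N$.

### 2.2 Geometry of the Gradient Map

Each knot $\tau$ of $\psi_k$ defines a *knot hyperplane* $\{w_k^Tx=\tau\}$. Its *steep side* is the open half-space on whose side the adjacent slope of $\psi_k$ is larger. These hyperplanes cut $\mathbb R^N$ into open *chambers*, on each of which $R$ has a constant Hessian $A$. Across a wall between two chambers, $A$ jumps by a nonzero multiple of $w_kw_k^T$. As the slopes are bounded, there are $c,c'>0$ with
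$$(\nabla R(x)-\nabla R(x'))^T(x-x')\ge c\sum_k|\psi_k(w_k^Tx)-\psi_k(w_k^Tx')|^2\ge c'\|\nabla R(x)-\nabla R(x')\|^2.\tag{1}$$

The conjugate $R^*$ is PLQ. Its domain is the full-dimensional polyhedron
$$P=\nabla R(\mathbb R^N)=\sum_k\psi_k(\mathbb R)\,w_k .$$
In particular, $A\succ0$ on some chamber. We set $U=(\nabla R)^{-1}(\operatorname{int}P)$.

By a *facet normal*, we mean the inner normal $n$ of a facet of $P$. We define
$$C(n)=\{k:w_k^Tn\neq0\},\qquad V(n)=\operatorname{span}\{w_k:k\in C(n)\},$$
so that $An\in V(n)$ on every chamber. Orient the filters in $C(n)$ so that $w_k^Tn>0$. Their activations are then bounded below, hence constant up to a first knot $\tau_k$. The preimage of the facet under $\nabla R$ is
$$\Sigma(n)=\{x:\ w_k^Tx\le\tau_k\ \text{ for all }k\in C(n)\},\tag{2}$$
and $U$ is the complement of the union of the $\Sigma(n)$.

### 2.3 Blocks

We call $R$ *decomposable* if $\mathbb R^N=X_1\oplus X_2$, with nonzero and not necessarily orthogonal summands, and $R(x_1+x_2)=R(x_1)+R(x_2)-R(0)$ for $x_i\in X_i$. This means that $x_2^TAx_1=0$ on every chamber. In that case:

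- every filter that has a knot annihilates $X_1$ or $X_2$;
- $R^*$ splits accordingly, $P$ is a product, and every facet normal lies in $X_1$ or $X_2$.

By iteration, $R$ is a direct sum of indecomposable *blocks*, which satisfy our standing assumptions. It is *separable* if the blocks are one-dimensional.

**Proposition 1 (Splitting criterion).** *Let $X\ne\{0\}$ and $V$ be subspaces with $\dim V\le\dim X<N$. If $AX\subset V$ on every chamber, then $R$ is decomposable.*

*Proof.* On a chamber with $A\succ0$, we get $AX=V$. Hence $\mathbb R^N=X\oplus V^\perp$, and all Hessians are block-diagonal in this decomposition. ∎

To verify that $Av\in V$ on every chamber, it suffices that this holds on one chamber and that every filter with a knot lies in $V$ or in $v^\perp$.

### 2.4 Germs

For small $h$, we have $R(x+h)=R(x)+\nabla R(x)^Th+F(h)$, with the *germ*
$$F(h)=\tfrac12h^TMh+\tfrac12\sum_k(\nu_k^Th)_+^2,\qquad M\succeq0.\tag{3}$$
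The sum runs over the knot hyperplanes through $x$, and $\nu_k$ is a multiple of $w_k$ that points to the steep side. The germ is itself of spline type, with polyhedron $P_F=\operatorname{ran}M+\operatorname{cone}\{\nu_k\}$. We call a function of the form (3) *conic* if the $\nu_k$ span the space.

A *flat* $E$ is a nonempty intersection of knot hyperplanes. A point $x\in E$ is *regular* if every knot hyperplane through $x$ contains $E$ and the Hessian of $R|_E$ at $x$ is positive-definite. Every flat has regular points, because the filters of $R|_E$ span.

At a regular point, $M$ is positive-definite on $E_0=E-x$. Hence $F$ is the direct sum of a positive-definite quadratic form on $E_0$ and of a conic function on $X=\{h:Mh\perp E_0\}$. We call the latter the *reduced germ*. Its dimension is the codimension of $E$.

## 3 Equivalence Theorem for Spline Regularizers

**Definition 1 (Local separability).** $R$ is *locally separable* if the following holds at every $x\in U$.

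1. The Hessians $A$ of all chambers adjacent to $x$ are positive-definite.
2. For each knot hyperplane through $x$, with filter $w$, there is a *conjugate vector* $v$ with $w^Tv=1$ and $Av\in\mathbb Rw$ for all these $A$.

This amounts to finitely many conditions. In the plane, the second one says that at most two knot lines pass through a point of $U$, and that their filters satisfy $w^TA^{-1}w'=0$ there.

**Definition 2 (Square block).** Let $b\in(0,\infty]$, $c_1,\dots,c_4>0$, and $h_b'=\mathrm{clip}_{[0,b]}$. A *square block* is a regularizer equivalent to
$$u\mapsto\sum_{k=1}^4c_kh_b(u_k)\quad\text{on}\quad\{u\in\mathbb R^4:u_1+u_3=u_2+u_4\}.$$

For finite $b$ and equal weights, this is the Huber total variation on a cycle of length four, modulo constant signals.

**Theorem 1.** *Let $R$ be an analysis regularizer on $\mathbb R^N$ with*

- *activations that are nonconstant, nondecreasing linear splines;*
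- *pairwise nonparallel filters that span $\mathbb R^N$.*

*Fix a decomposition of $R$ into indecomposable blocks. Then the following are equivalent.*

*(i) $\mathrm{prox}_R$ is a pointwise limit of synthesis denoisers, with arbitrary dictionaries and arbitrary convex potentials.*

*(ii) $R$ is a synthesis regularizer of spline type.*

*(iii) Every block is one-dimensional, or two-dimensional and locally separable, or a square block.*

*Moreover, if $P=\mathbb R^N$, in particular if all slopes are positive, then these conditions hold if and only if $R$ is separable.*

*Proof.* Under (i), Fact A3 shows that $R^*$ is a locally uniform limit of analysis regularizers on $\operatorname{int}P$. Each block inherits this property by restriction to an affine subspace. By Proposition 3, the blocks of dimension at least two are locally separable. Proposition 8 then gives (iii), and it excludes such blocks when $P=\mathbb R^N$.

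For (iii) ⇒ (ii), the conjugate of each block must be written as a finite sum of convex PLQ ridge functions. This is trivial in dimension one and is done in Propositions 9 and 10 otherwise. The implication (ii) ⇒ (i) is immediate. ∎

## 4 From Approximability to Local Separability

**Proposition 2 (Limits of analysis regularizers).** *Let $g$ be a convex PLQ function that is a locally uniform limit of analysis regularizers on $\Omega=\operatorname{int}\operatorname{dom}g$.*

1. *If $g$ is not differentiable on $\Omega$, then there is a hyperplane $\Lambda=\{v^Ty=\sigma\}$ that meets $\Omega$ and is such that $\partial g(y)$ contains a segment parallel to $v$ for every $y\in\Lambda\cap\Omega$.*
2. *If $g$ is differentiable on $\Omega$ and $y\in\Omega$, then $g(y+h)+g(y-h)-2g(y)$ is a quadratic form in $h$ for small $h$.*

*Proof.* Let $B$ be open, convex, and relatively compact in $\Omega$. We write each potential of the approximant $g_m$ as an integral of its second derivative. On $B$, the function $g_m$ is then an affine function plus $\int|a^Ty-b|\,d\mu_m(a,b)$. Here, $\mu_m\ge0$ is a measure on the compact set of hyperplanes $\{a^Ty=b\}$, $\|a\|=1$, that meet $\overline B$.

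Let $\theta\ge0$ be a test function on $\Omega$ that equals 1 near $\overline B$. The mass of $\mu_m$ is at most a constant times $\int g_m\Delta\theta$, which is bounded. A weak* limit $\mu\ge0$ thus represents $g$ on $B$ in the same way. Consequently,
$$e(h):=\tfrac12\big(g(y+h)+g(y-h)\big)-g(y)=\int\big(|a^Th|-|a^Ty-b|\big)_+\,d\mu .\tag{4}$$

*Item 1.* Since $g$ is PLQ, its gradient jumps along a relatively open piece of some hyperplane $\Lambda$. Take $B$ to meet this piece. By (4) and dominated convergence, the hyperplanes through any of its points in $B$ have positive mass. Any other hyperplane meets $\Lambda$ in a null set, so Fubini's theorem shows that $\mu$ has an atom at $\Lambda$. Hence $g(y)-\alpha|v^Ty-\sigma|$ is convex on $B$ for some $\alpha>0$. This proves the claim on $\Lambda\cap B$, and $B$ can be enlarged at will.

*Item 2.* Now $e$ is homogeneous of degree two near the origin. After a dilation, this holds for $\|h\|\le\sqrt N$. Put $\chi(r)=(r-|a^Ty-b|)_+$. For $\|h\|\le1$, $u=|a^Th|$, and $0<\epsilon<1$, the monotonicity of $\chi$ gives
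$$\int_\epsilon^1\frac{\chi(tu)}{t^3}dt=u^2\int_{\epsilon u}^{u}\frac{\chi(r)}{r^3}dr=u^2\int_\epsilon^1\frac{\chi(r)}{r^3}dr+\eta,\qquad|\eta|\le\frac{\chi(\epsilon)}{2\epsilon^2}+\frac{\chi(1)}2 .$$
Every unit vector has a coordinate of modulus at least $1/\sqrt N$. With the canonical basis $(e_l)$, we deduce that $\int\chi(r)\,d\mu\le\sum_le(\sqrt N\,re_l)=O(r^2)$ for $r\le1$. Integration against $\mu$ therefore yields
$$\log(1/\epsilon)\,e(h)=Q_\epsilon(h)+O(1),$$
where $Q_\epsilon$ is a quadratic form. Letting $\epsilon\to0$ shows that $e$ is a limit of quadratic forms, hence a quadratic form. ∎

**Proposition 3 (Necessity of local separability).** *Let $R$ be indecomposable with $N\ge2$. If $R^*$ is a locally uniform limit of analysis regularizers on $\operatorname{int}P$, then $R$ is locally separable.*

*Proof.* **Step 1: $R^*$ is differentiable on $\operatorname{int}P$.** Otherwise, take $\Lambda$ and $v$ from Proposition 2. By (1), the value $z_k(y)=\psi_k(w_k^Tx)$ is the same for all $x$ in the fiber $\partial R^*(y)=(\nabla R)^{-1}(y)$. It is continuous on $\operatorname{int}P$, where $\partial R^*$ is locally bounded and has a closed graph.

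Let $C=\{k:w_k^Tv\ne0\}$, and rescale these filters so that $w_k^Tv=1$. Proposition 1 gives $|C|\ge2$. For $k\in C$ and $y\in\Lambda\cap\operatorname{int}P$, the spline $\psi_k$ takes the value $z_k(y)$ on a whole interval. There are finitely many such values, so $z_k$ is constant on $\Lambda\cap\operatorname{int}P$.

The number $\sigma=\sum_{k\in C}z_k$ is neither the maximum nor the minimum of $v^Ty$ on $P$. Hence $z_i<\sup\psi_i$ and $z_j>\inf\psi_j$ for some $i,j\in C$. We can take $i\neq j$, because $|C|\ge2$ and every index satisfies one of these inequalities.

Put $d=w_i-w_j\ne0$. There is a fixed $\delta>0$ with $y+\delta d\in\Lambda\cap P$ for all $y\in\Lambda\cap\operatorname{int}P$. The set $\Lambda\cap\operatorname{int}P$ therefore contains a half-line $\{y+td\}_{t\ge0}$. For $x_t$ in the corresponding fibers, (1) gives $d^Tx_t\to\infty$. However, $w_i^Tx_t$ is bounded above and $w_j^Tx_t$ is bounded below, a contradiction.

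Thus $\nabla R$ is injective on $U$, which gives Item 1 of Definition 1.

**Step 2: Crossings of codimension two.** Let the knot hyperplanes through $x\in U$ intersect in codimension two. The reduced germ $F$ is planar and strongly convex, with $m\ge2$ knot lines. By (3), we can choose coordinates in which $F(h)+F(-h)=\|h\|^2$.

The homeomorphism $\nabla F$ maps the $2m$ knot rays, in cyclic order, onto the rays across which $\nabla^2F^*$ jumps. By Item 2 of Proposition 2, $\nabla^2F^*(\eta)+\nabla^2F^*(-\eta)$ is constant, so the latter rays form a symmetric set. Hence opposite knot rays have opposite images. Since $\nabla F(h)-\nabla F(-h)=2h$, it follows that $\nabla F(h)$ is parallel to $h$ on each knot ray.

Both boundary rays of each sector are thus eigenvectors of its Hessian. Either the sector is right-angled or its Hessian is scalar. Adjacent Hessians differ by a matrix of rank one, so they cannot both be scalar. If $m\ge3$, at most one pair of opposite sectors is right-angled, which leaves two adjacent scalar sectors. Therefore $m=2$, the lines are perpendicular, and $F$ is separable. Each of the two hyperplanes then has a conjugate vector that is common to the four chambers and orthogonal to the other filter.

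**Step 3: General points.** Let $x\in U$ lie on a knot hyperplane $H$ with filter $w$. Near $x$, each wall in $H$ determines a vector $v$ through $w^Tv=1$ and $Av\in\mathbb Rw$, with the same result on both sides. These walls are connected through crossings of codimension two. By Step 2, they share the same $v$, which is orthogonal to the filters of all other knot hyperplanes through $x$. This gives Item 2 of Definition 1. ∎

## 5 Structure of Locally Separable Regularizers

Local separability puts no direct constraint on the saturated regions $\Sigma(n)$, and blocks can be coupled there. We now bound the extent of this coupling. Throughout the section, $R$ is locally separable.

### 5.1 Chords and Localization

The fibers of $\nabla R$ are convex, and $R$ is locally strongly convex on $U$. Hence $\nabla R:U\to\operatorname{int}P$ is a homeomorphism. Its inverse has finitely many affine pieces, so it is Lipschitz and extends continuously to a map $\Gamma:P\to\overline U$. We have $\nabla R\circ\Gamma=\mathrm{Id}$ on $P$ and $\Gamma\circ\nabla R=\mathrm{Id}$ on $\overline U$.

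**Proposition 4 (Chords).** *Let $H=\{w_i^Tx=\tau\}$ be a knot hyperplane and $D$ a connected component of $H\cap U$.*

1. *The conjugate vector $v$ is constant on $D$. It is orthogonal to the filter of every other knot hyperplane that meets $D$. In particular, the filters of the knot hyperplanes through a point of $U$ are linearly independent.*
2. *The image $\nabla R(D)$ is a full chord $\Lambda\cap\operatorname{int}P$, with $\Lambda=\{v^Ty=\sigma\}$.*
3. *If an affine subspace $E\subset H$ meets $D$ and meets no $\Sigma(n)$ with $i\in C(n)$, then $v^T\nabla R=\sigma$ on $E$.*

*Proof.* The conjugate vector is unique, hence locally constant. Across another knot hyperplane, $Av$ jumps by a nonzero multiple of $(w_k^Tv)w_k$, which must lie in $\mathbb Rw_i$. This proves Item 1.

It follows that $Av=\mu_\pm w_i$ on the two sides of $D$, with constants $\mu_\pm=v^TAv>0$. Near $D$, we thus have $v^T\nabla R(x)=\sigma+\mu_\pm(w_i^Tx-\tau)$. Hence $\nabla R(D)$ is open and closed in the convex set $\Lambda\cap\operatorname{int}P$. This proves Item 2 and shows that $\Gamma(\Lambda\cap P)\subset H$.

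For Item 3, the set $Z=\{x\in E:\nabla R(x)\in\Lambda\}$ is closed and nonempty. Let $x'\in E$ be close to $x\in Z$, and choose the small number $\theta$ for which $y'=\nabla R(x')+\theta w_i\in\Lambda$. The facet inequalities with $i\notin C(n)$ hold at $y'$ because they hold at $\nabla R(x')$. The others hold because they are strict at $\nabla R(x)$. Thus $y'\in P$ and $\Gamma(y')\in H$. The left-hand side of (1) vanishes for the pair $(\Gamma(y'),x')$, so $\theta=0$. Hence $Z$ is open in $E$, and $Z=E$. ∎

**Proposition 5 (Localization).** *The reduced germ at a regular point $x$ of a flat is locally separable. Its facet normals are the facet normals $n$ of $P$ for which $x\in\Sigma(n)$.*

*Proof.* The cone $P_F$ of the germ is full-dimensional, so some chamber adjacent to $x$ has $A\succ0$. That chamber lies in $U$, whence $x=\Gamma(y)$ with $y=\nabla R(x)$. By the continuity of $\Gamma$, the gradient maps each neighborhood of $x$ onto a neighborhood of $y$ in $P$. Therefore $P_F$ is the tangent cone of $P$ at $y$. This identifies the facets. It also shows that, for small $h$, $\nabla F(h)\in\operatorname{int}P_F$ if and only if $x+h\in U$. Definition 1 passes to $F$ by homogeneity, and then to its conic summand. ∎

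### 5.2 Conic Regularizers in Dimension Three

**Proposition 6 (Three-dimensional germs).** *Let $F$ be conic, locally separable, and indecomposable on $\mathbb R^3$. Then $M=0$, and the $\nu_k$ are exactly the four edge directions of a cone over a quadrilateral.*

*Proof.* Call $\nu_k$ *active* at $h$ if $\nu_k^Th>0$. Call $p\ne0$ *supporting* if $Mp=0$ and $\nu_k^Tp\ge0$ for all $k$. The form of $P_F$ gives
$$h\notin U\iff\text{some supporting vector annihilates all }\nu_k\text{ that are active at }h.\tag{5}$$
By Proposition 1, every supporting vector is positive on at least two $\nu_k$.

The cone $\mathcal C=\operatorname{cone}\{\nu_k\}$ is pointed. Indeed, suppose that a positive combination of some $\nu_k$ vanishes, and take a regular point of their common flat. The gradient of the germ there is surjective, so the point lies in $U$. This contradicts the independence in Proposition 4.

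All $\nu_k$ are therefore active on some chamber. We choose coordinates in which its Hessian is $M+\sum_k\nu_k\nu_k^T=I$. Every supporting vector then satisfies
$$p=\sum_k(\nu_k^Tp)\,\nu_k.\tag{6}$$
The cone $\mathcal C$ has a polygonal base. At the inner normal of one of its sides, the active $\nu_k$ are those off that side.

**Step 1: No such normal lies in $U$.** Suppose that one does. By Proposition 4, its side contains exactly two filters $\nu_a,\nu_b$, and they are orthogonal. We call $(\nu_a,\nu_b)$ a *corner*. We rotate the coordinates so that $\nu_a$, $\nu_b$, and the normal point along $e_1$, $e_2$, and $e_3$. The other filters are
$$\nu_l=r_l(\alpha_l,\beta_l,1),\qquad r_l>0.$$
By Proposition 1, some $\alpha_l$ is nonzero, and so is some $\beta_l$.

The set $U\cap\nu_a^\perp$ is star-shaped about $e_3$. This follows from (5), because a filter that is active at $h$ stays active on $[h,e_3)$. The conjugate vector is therefore parallel to $e_1$ on this whole set. If $\alpha_k\ne0$, Proposition 4 shows that the point $(0,1,-\beta_k)$ of $\nu_a^\perp\cap\nu_k^\perp$ is not in $U$.

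By (5), a supporting vector $p$ then annihilates $\nu_b$ and all $\nu_l$ with $\beta_l>\beta_k$. With $\lambda_l=r_l\nu_l^Tp\ge0$, identity (6) gives
$$p_1\ge0,\qquad 0=p_2=\sum_l\lambda_l\beta_l,\qquad p_3=\sum_l\lambda_l>0.\tag{7}$$
The last inequality holds because $p_3=0$ would make $p$ parallel to $e_1$, and then $\lambda_k\neq0$. Since the weights $\lambda_l$ are carried by $\{\beta_l\le\beta_k\}$, we obtain the first of the symmetric implications
$$\alpha_k\ne0\Rightarrow\beta_k\ge0,\qquad\beta_k\ne0\Rightarrow\alpha_k\ge0.\tag{8}$$

Suppose that $\alpha_l\beta_l=0$ for all $l$, and take $k$ with $\alpha_k\ne0$. Then $\beta_k=0$, and (7) forces $\lambda_l=0$ whenever $\beta_l\neq0$. Yet such an $l$ exists and has $\lambda_l=r_l^2p_3>0$. This contradiction and (8) provide an index $k$ with $\alpha_k,\beta_k>0$.

For this $k$, we have $\lambda_k>0$, so (7) provides $j$ with $\beta_j<0$. By (8), $\alpha_j=0$. We have proved:

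> (∗) For every corner $(\nu_a,\nu_b)$, some filter is orthogonal to $\nu_a$ and has a negative inner product with $\nu_b$.

By symmetry, there is $j'$ with $\alpha_{j'}<0=\beta_{j'}$. Choose $j$ with $\beta_j$ minimal. Then $(0,1,-\beta_j)$ is the inner normal of a side that contains $\nu_j$ and $\nu_a$. The filters $\nu_b,\nu_{j'},\nu_k$ are active there and span $\mathbb R^3$. By (5), $(\nu_j,\nu_a)$ is a corner.

Property (∗) now gives a filter $\nu_l\perp\nu_j$ with $\alpha_l<0$. But (8) forces $\beta_l=0$, so that $\nu_l^T\nu_j=r_lr_j>0$. This contradiction completes Step 1.

**Step 2: The polygon.** By Step 1 and (5), the filters off any given side are annihilated by a supporting vector. Such a vector annihilates at most two vertices, so the polygon has at most four.

Suppose that it is a triangle with vertices $\nu_1,\nu_2,\nu_3$, which we use as a basis. For each $l$, a supporting vector $p^{(l)}$ annihilates every filter whose $l$th coordinate is positive.

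- If a filter has two positive coordinates, say the first two, then $p^{(1)}$ and $p^{(2)}$ annihilate $\nu_1$ and $\nu_2$. They are positive on any filter with a positive third coordinate, so the other coordinates of that filter vanish. Thus $p^{(1)}$ is positive on $\nu_3$ alone, which is impossible.
- Otherwise, there are only three filters. The matrix $(\nu_k^Tp^{(l)})$ has zero diagonal and positive entries elsewhere, so it is invertible. Hence $M=0$ and $F$ is separable, which is also impossible.

The polygon is thus a quadrilateral. The supporting vector attached to each side is the normal of the opposite side. These normals span $\mathbb R^3$, so $M=0$. Every filter lies on one side from each opposite pair and is therefore a vertex. ∎

**Proposition 7 (Facets involve only a plane of filters).** *Every facet normal of a locally separable regularizer satisfies $\dim V(n)\le2$.*

*Proof.* Take a counterexample with $r=\dim V(n)\ge3$ minimal. A minimal face of $\Sigma(n)$ is a flat of codimension $r$. By Proposition 5, we may replace the regularizer by its reduced germ $F$ at a regular point of this flat. Then $V(n)=\mathbb R^r$. By Section 2.3, $F$ is indecomposable.

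If $r=3$, Proposition 6 gives $|C(n)|=2$, a contradiction. Let $r>3$. The cone $\Sigma(n)$ is pointed and has $-n$ in its interior. It contains the zero set of $F$, which is the polar cone of $P_F$ and has $-n$ on an extreme ray. The two cones therefore differ, so $F(h)>0$ for some $h$ on an extreme ray of $\Sigma(n)$. This $h$ is a regular point of the flat $\mathbb Rh$. The reduced germ there is a counterexample with $\dim V(n)=r-1$, contrary to minimality. ∎

### 5.3 The Dimension Bound

**Proposition 8 (Indecomposable blocks).** *Let $R$ be locally separable and indecomposable. If $N\ge2$, then $P\ne\mathbb R^N$. If $N\ge3$, then $R$ is a square block.*

*Proof.* Let $N\ge2$. Quadratic forms are separable, so there is a knot hyperplane. If $U=\mathbb R^N$, its conjugate vector is orthogonal to all other filters that have a knot, and $R$ splits by Proposition 1. Hence $P$ has a facet.

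Now let $N\ge3$. By Propositions 1 and 7, each $V(n)$ is a plane. We shall use the following observation.

> (†) If $i\in C(n)$, a plane $\Pi\neq V(n)$ that contains $w_i$ contains at most one other filter.

Indeed, the other filters in $\Pi$ are outside $V(n)$, so they lie on the line $\Pi\cap n^\perp$.

**Step 1: A chord that ends on a facet.** Fix a facet normal $n$ and a regular point $x$ of a minimal face of $\Sigma(n)$. The reduced germ is planar and has the facet normal $n$. Its facet contains a vector $m\ne0$ that is one of its filters or lies in the range of its matrix $M$.

Let $\nu_1,\dots,\nu_q$, with $q\ge2$, be its filters with $\nu_k^Tn>0$, ordered by increasing angle from $m$. Take $h\perp\nu_q$ with $m^Th>0$. Then $\nu_1,\dots,\nu_{q-1}$ are active at $h$, and both Hessians adjacent to $h$ are positive-definite.

Let $H$ be the knot hyperplane of $\nu_q$, and let $w_i$ be its filter in $R$. For small $\epsilon>0$, the point $x_0=x+\epsilon h$ lies in $H\cap U$. Let $v$ be its conjugate vector, and $A_-$ the adjacent Hessian for which $\nu_q$ is inactive. We have
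$$h^TA_-v=0,\qquad h^TA_-n=\sum_{k<q}(\nu_k^Th)(\nu_k^Tn)>0 .$$
Thus $v$ and $n$ are linearly independent.

**Step 2: $H$ meets some $\Sigma(n')$ with $i\in C(n')$ and $V(n')\ne V(n)$.** Suppose not. The sets $\Sigma(n')$ with $V(n')=V(n)$ are invariant under translation by $V(n)^\perp$. Item 3 of Proposition 4 therefore applies to $x_0'+V(n)^\perp$ for every $x_0'\in H$ near $x_0$. Hence
$$v^T\nabla R(x)=\sum_k(w_k^Tv)\,\psi_k(w_k^Tx)$$
is constant on the union of these subspaces, which is open in $H$.

Every knot hyperplane with $w_k\notin V(n)$ cuts this open set. By (†), no other knot hyperplane has the same trace on $H$. Its kink cannot cancel, so $w_k^Tv=0$. Thus all Hessians map $\operatorname{span}\{v,n\}$ into $V(n)$, which contradicts Proposition 1.

**Step 3: $N=3$ and $K=4$.** By (†), $C(n)=\{i,j\}$ and $C(n')=\{i,j'\}$, where $w_i,w_j,w_{j'}$ are independent. By (2), $H$ bounds both $\Sigma(n)$ and $\Sigma(n')$. Their three bounding hyperplanes therefore meet in a flat of codimension three inside $\Sigma(n)\cap\Sigma(n')$.

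The reduced germ at a regular point of this flat is indecomposable. Otherwise, by Section 2.3, $n$ and $n'$ would lie in the same summand, and $w_i,w_j,w_{j'}$ would all annihilate the other one. So the germ is as in Proposition 6.

Its facet normals $n_1,\dots,n_4$ are facet normals of $P$ and span a space of dimension three. Each plane $V(n_l)$ is spanned by two consecutive filters of the quadrilateral. These planes lie in one three-dimensional space, so Proposition 1 gives $N=3$. By (†), they contain no further filter. Since every filter belongs to some $C(n_l)$, we get $K=4$.

**Step 4: The activations.** Up to equivalence, we now have $w_1+w_3=w_2+w_4$, and each $\psi_k$ vanishes exactly on $(-\infty,0]$.

Suppose that $\psi_k$ has a knot $\tau>0$ with $\psi_k(\tau)<\sup\psi_k$. Its hyperplane meets no $\Sigma(n)$ with $k\in C(n)$. Its regular points then lie in $U$, by Proposition 5. By Proposition 4, $v^T\nabla R$ is constant on the hyperplane, where $v$ is the conjugate vector at such a point. The other three filters have knots with distinct traces, so they are all orthogonal to $v$. This is impossible, as they span $\mathbb R^3$. Hence $\psi_k=c_k\,\mathrm{clip}_{[0,b_k]}$ with $b_k\in(0,\infty]$.

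If the $b_k$ are not all equal, we may assume by symmetry that $b_1<b_2$. Write $u_k=w_k^Tx$. Choose $u_1$ slightly above $b_1$, $u_3$ slightly positive, and $u_4$ slightly negative. Then $0<u_2<b_2$, and the Hessian has rank two, so $x$ lies in some $\Sigma(n)$. We must have $w_2^Tn=w_3^Tn=0$, and so $w_1^Tn=w_4^Tn\ne0$. This requires $\psi_1$ and $\psi_4$ to be both minimal or both maximal at $x$. But $\psi_1$ is maximal and $\psi_4$ is minimal. Therefore the $b_k$ are equal. ∎

## 6 Construction of the Synthesis Models

The indicator $i_P$ of a polyhedron is a finite sum of convex PLQ ridge functions, one for each facet. The same holds for any convex quadratic function.

**Proposition 9 (Square blocks).** *Square blocks are synthesis regularizers of spline type. So is the Huber total variation on a triangle.*

*Proof.* We change signs so that $\sum_kw_k=0$ and $\psi_k=c_k\,\mathrm{clip}_{I_k}$ with $I_k=[\alpha_k,\beta_k]$. For the square, $I_1=I_3=[0,b]$ and $I_2=I_4=[-b,0]$. For the triangle, $I_k=[-\delta,\delta]$. Put
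$$\xi_k=w_k^T\Big(\sum_lc_lw_lw_l^T\Big)^{-1}y,\qquad\gamma=\sum_k1/c_k,$$
so that $\sum_k\xi_k=0$. The solutions of $\sum_kz_kw_k=y$ are $z_k=c_k\xi_k+t$. Up to a constant, Fact A1 gives
$$R^*(y)=\tfrac12\sum_kc_k\xi_k^2+\tfrac\gamma2\min\{t^2:\ \xi_k+t/c_k\in I_k\ \text{for all }k\}.$$

For $y\in P$, at most one $\xi_k$ lies outside its interval. Indeed, if $\xi_k<\alpha_k$, every feasible $t$ is positive, so $\xi_l<\beta_l$ for all $l$. A second inequality $\xi_{k'}<\alpha_{k'}$ would give
$$0=\sum_l\xi_l<\alpha_k+\alpha_{k'}+\sum_{l\ne k,k'}\beta_l\le0 .$$
The case $\xi_k>\beta_k$ is symmetric. Consequently,
$$R^*(y)=\sum_k\Big(\frac{c_k}2\xi_k^2+\frac{\gamma c_k^2}2\operatorname{dist}(\xi_k,I_k)^2\Big)+i_P(y),$$
which is of the required form. ∎

**Proposition 10 (Planar blocks).** *An indecomposable and locally separable $R$ on $\mathbb R^2$ is a synthesis regularizer of spline type.*

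*Proof.* **Step 1: The steep sides of all knot lines have a common point.** Otherwise, Helly's theorem gives a minimal family of two or three with empty intersection. A positive combination of their normals $\nu_k$ vanishes. The complements of these half-planes intersect in a set $\Delta$, which is a strip or a triangle (possibly reduced to a point).

If $\Sigma(n)$ meets $\Delta$, then $\nu_k^Tn\ge0$ for each line of the family. To see this for $k\in C(n)$, use the orientation in (2). A line with $\nu_k^Tn<0$ belongs to a knot $\tau>\tau_k$, and then $w_k^Tx\ge\tau$ on $\Delta$, which keeps $\Delta$ away from $\Sigma(n)$. The vanishing combination now forces $\nu_k^Tn=0$ for the whole family.

A triangle $\Delta$ therefore lies in $U$. The conjugate vector of one of its lines is then orthogonal to the filters of the other two, which is impossible.

Suppose that $\Delta$ is a strip between two knot lines $H,H'$ of a filter $w_i$. If $H\subset U$, then $R$ splits by Propositions 1 and 4. So $P$ has a facet normal $n$ parallel to $H$, which we regard as pointing upward. The region $\Sigma(n)$ lies below the lines $L_k=\{w_k^Tx=\tau_k\}$, $k\ne i$. Let $a$ and $a'$ be its highest points on $H$ and $H'$. The only other saturated region that can meet $\Delta$ is $\Sigma(-n)$, which meets no $L_k$. In particular, $H\cap U$ is an interval that starts at $a$. Let $v$ be its conjugate vector.

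A line $L_k$ that misses $a$ crosses $H\cap U$, so $w_k\perp v$. There is at most one such line. Just above $a$, we have
$$0=n^TAv=\sum_{k\ne i}\psi_k'\,(w_k^Tn)(w_k^Tv).$$
If only one $L_k$ passed through $a$, its filter would be orthogonal to $v$ too, and $R$ would split. So at least two lines pass through $a$. The same statements hold at $a'$.

There are thus a line $L$ through $a$ that misses $a'$, and a line $L'$ through $a'$ that misses $a$. A second line through $a$ must contain $a'$, so $\Sigma(n)\cap\Delta$ lies below the segment $[a,a']$. Hence the connected set $(L\cap\Delta)\setminus\{a\}$ lies in $U$. It meets both $L'$ and $H'$, whose filters are independent. This contradicts Proposition 4.

**Step 2: The representation.** Let $x_0$ be a common point of the steep sides. By (2), $U$ is star-shaped about $x_0$. Consider a component $D$ of $H\cap U$ for a knot line $H$, with the filter oriented toward the steep side. A segment from $x_0$ to $D$ stays in $U$ and off $H$ until its endpoint. Hence $v_D^T\nabla R(x_0)>\sigma_D$, in the notation of Proposition 4.

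Across the chord $\nabla R(D)$, the Hessian of $R^*$ has the constant jump
$$A_-^{-1}-A_+^{-1}=\kappa_Dv_Dv_D^T,\qquad\kappa_D=1/\mu_--1/\mu_+>0.$$
Subtracting these jumps leaves a $C^1$ PLQ function whose Hessian has no jump, that is, a quadratic function $q$. Thus
$$R^*(y)=q(y)+\sum_D\frac{\kappa_D}2(\sigma_D-v_D^Ty)_+^2+i_P(y).$$
The sum vanishes near $\nabla R(x_0)$, so $q$ is convex. ∎

## 7 Consequences for Learned Denoisers

### 7.1 Filterbanks and Huber Total Variation

If (iii) fails, there are finitely many inputs and an $\epsilon>0$ such that every convex synthesis denoiser misses $\mathrm{prox}_R$ by at least $\epsilon$ on one of them. Otherwise, a diagonal sequence of these nonexpansive maps would converge on a dense set, hence everywhere.

Counting filters often suffices to rule out (iii). If all slopes are positive, (iii) allows at most $N$ filters with a nonlinear activation. If no three such filters are linearly dependent, it allows at most $4N/3$, since blocks of dimension 1, 2, and 3 then carry at most 1, 2, and 4 of them. Sums of square blocks attain this bound. By comparison, a convolutional filterbank with $I$ channels has $IN$ filters, and $I=60$ in [1].

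If the filters span only a subspace $\mathcal V$, Theorem 1 applies on $\mathcal V$. It then covers the synthesis regularizers that are invariant under $\mathcal V^\perp$, as $R$ is, because their conjugates are analysis regularizers on $\mathcal V$.

**Proposition 11 (Huber total variation).** *On a connected simple graph, let $R(x)=\sum_{\{l,m\}}\phi(x_l-x_m)$, where the sum runs over the edges and $\phi'=\mathrm{clip}_{[-\delta,\delta]}$ with $0<\delta<\infty$. The following are equivalent.*

1. *$R$ is a synthesis regularizer.*
2. *$\mathrm{prox}_R$ is a pointwise limit of synthesis denoisers whose regularizers are invariant under the addition of constant signals.*
3. *Every biconnected component of the graph is an edge, a triangle, or a cycle of length four.*

*Proof.* Modulo constants, $R$ is the direct sum of the regularizers of the biconnected components. Each of them is indecomposable. Indeed, all its filters have knots, any two of its edges lie on a common cycle, and the filters of a cycle cannot be divided between complementary subspaces. Theorem 1 allows at most four vertices, and exactly four edges if there are four vertices. Proposition 9 gives the converse. ∎

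Among rectangular pixel grids, only single rows or columns and the $2\times2$ image qualify. Unsmoothed total variation, in contrast, has a synthesis form on every graph [3].

The theorem can also be read in the opposite direction. Suppose that the atoms of $S$ span $\mathbb R^N$ and that each $f_j=\mathrm{prox}_{\varphi_j}$ is a nonconstant spline with $s_{\max}<1$. Then $(\varphi_j^*)'=f_j\circ(\mathrm{Id}-f_j)^{-1}$ is a linear spline, so Theorem 1 applies to $S^*$. By Moreau's identity, $\mathrm{prox}_S$ is a limit of convex analysis denoisers if and only if $S^*$ satisfies (iii).

### 7.2 Role of the Hypotheses

Neither the spanning condition nor the convexity of the synthesis potentials can be dropped from Theorem 1.

**Proposition 12 (Two universal constructions).** *Let $R:\mathbb R^N\to\mathbb R$ be any convex function.*

1. *If $R$ is invariant under translations along a unit vector $e$, then $\mathrm{prox}_R$ is a pointwise limit of convex synthesis denoisers of spline type.*
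2. *Let $\rho,\epsilon>0$, and let $\mathcal Y$ be compact. There are $N+1$ atoms, forming a matrix of spectral norm at most one, and $\rho$-weakly convex quadratic-spline potentials with the following property. For $y\in\mathcal Y$, every global minimizer of $\frac12\|y-\sum_jz_jd_j\|^2+\sum_j\varphi_j(z_j)$ synthesizes a signal within $\epsilon$ of $\mathrm{prox}_R(y)$.*

*Proof.* *Item 1.* We use the classic perspective construction. Let $T>0$, and let $\Xi\subset e^\perp$ be finite. For $\xi\in\Xi$, take the atom $Te+\xi$ with the potential $R(\xi)z+i_{[0,\infty)}(z)$. Add the atom $-Te$ with the potential $i_{\{1\}}$. For $x\perp e$ and $\lambda=1+t/T>0$, we get
$$S(x+te)=\lambda R_\Xi(x/\lambda),$$
where $R_\Xi$ is the convex envelope of the samples of $R$ on $\Xi$. As $T\to\infty$ and $\Xi$ runs through finer and larger grids, $S\to R$ locally uniformly. Hence the denoisers converge.

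*Item 2.* By strong convexity, there is a finite grid $\xi_1,\dots,\xi_m$ on which the minimizers of $\frac12\|y-\xi\|^2+R(\xi)$ are within $\epsilon/2$ of $\mathrm{prox}_R(y)$ for all $y\in\mathcal Y$. Take $d_0=(1,\dots,1)$ and $d_j=e_j$ for $j=1,\dots,N$. Restrict $z_0$ to the values $lT$, at cost $R(\xi_l)$. Restrict $z_j$ to the values $\xi_{l,j}-lT$, at no cost. A code that uses the same $l$ throughout synthesizes $\xi_l$. Any other code synthesizes a signal whose norm tends to infinity with $T$, so it is not optimal for large $T$.

Now extend the cost to a bounded $C^1$ quadratic spline. Replace each restriction by a large multiple of a nonnegative, coercive, $C^1$ quadratic spline that vanishes exactly on the allowed values. By compactness, the error is then below $\epsilon$ on $\mathcal Y$. Finally, the substitution $(d_j,\varphi_j)\mapsto(\eta d_j,\varphi_j(\eta\,\cdot))$ preserves the synthesized minimizers and multiplies second derivatives by $\eta^2$. A small $\eta$ meets both bounds. ∎

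## 8 Conclusion

We have classified the convex spline analysis regularizers that have a convex synthesis form, exactly or in the limit. For spanning filters, the inclusion of analysis in synthesis that holds for the $\ell_1$ penalty survives only within blocks of at most three variables. In the convex regime, the two architectures of [1] therefore describe different families of denoisers, and neither training nor width removes the difference. For zero-mean filters, the same holds for synthesis models that share their invariance.

Our result is qualitative. It does not say which family is better for natural images, nor how much of the gap observed in [1] is structural. Likewise, the weakly convex construction of Proposition 12 concerns global minimizers, which a proximal-gradient iteration need not find.

## Appendix: Facts from Convex Analysis

**A1. Conjugates.** The conjugate of a synthesis regularizer is $\sum_j\varphi_j^*(d_j^Ty)$. If the $\phi_k$ are finite-valued, then $R^*(y)=\min\{\sum_k\phi_k^*(z_k):\sum_kz_kw_k=y\}$ [13, Theorem 16.3].

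**A2. PLQ functions.** A function is PLQ if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. For a proper l.s.c. convex $f$, the following are equivalent: $f$ is PLQ; $f^*$ is PLQ; $\mathrm{prox}_f$ is piecewise-affine. Such an $f$ has a subgradient at every point of its domain [14, 10.21, 11.14, 12.30].

**A3. Convergence.** Let $f_m,f$ be proper, l.s.c., and convex, with $\mathrm{prox}_{f_m}\to\mathrm{prox}_f$ pointwise. Then there are constants $c_m$ such that $f_m^*+c_m\to f^*$ uniformly on the compact subsets of $\operatorname{int}\operatorname{dom}f^*$.

Indeed, by Moreau's identity $\mathrm{prox}_f+\mathrm{prox}_{f^*}=\mathrm{Id}$, the nonexpansive map $\mathrm{prox}_{f_m}$ is the gradient of the Moreau envelope of $f_m^*$. These envelopes thus converge pointwise, up to constants. This implies epi-convergence, and hence the stated uniform convergence [14, 7.37, 7.17].
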